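# Sharp Dimension Thresholds for Posterior Consistency in Bayesian Tensor Response Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article determines how large a $D$-way tensor response can be before the posterior under the multiway stick breaking prior of Guhaniyogi and Spencer stops recovering the regression coefficient. Their consistency theorem requires the sides of the tensor to be shorter than the sample size $T$. For sides of order $p$ and bounded true margins with at most $s$ nonzero entries, we show that the posterior is $L_2$-consistent, simultaneously on all $s\times\cdots\times s$ subarrays, if and only if $s^Dp^{D-1}=o(T^{2D-1})$. For fixed $s$ this allows $p=o(T^3)$ for matrices and $p=o(T^{5/2})$ for three dimensional images, although the usual prior mass condition fails beyond $p\asymp T^2$. In the same range, thresholded posterior draws are consistent on the whole tensor. Without thresholding, the exact condition for the whole tensor is $p=o(T)$. The positive results follow from a finite sample contraction inequality that needs no identifiability or incoherence assumption.

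**Keywords and phrases:** brain activation, multiway stick breaking shrinkage prior, posterior consistency, second moment method, tensor response.

## 1. Introduction

In a brain activation study, an image is recorded at each of $T$ time points, and the aim is to find the few cells that respond to a stimulus. Improving the resolution enlarges the image without adding time points. It is therefore important to know how fine an image a given Bayesian procedure can handle.

Guhaniyogi and Spencer (2021), henceforth GS, regress the image on $m$ scalar predictors. They give each tensor coefficient a PARAFAC decomposition and place a multiway stick breaking prior on its margins. Their main theorem asserts $L_2$-consistency at a sparse, low rank coefficient when the side lengths satisfy $m\sum_jp_j\log p_j=o(T)$. It provides no rate, and the restriction on the sides does not relax as the coefficient becomes sparser.

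Related theory concerns a scalar response and a tensor covariate. Suzuki (2015) uses Gaussian margins and obtains squared rates equal, up to logarithms, to the number of margin entries divided by the sample size. Guhaniyogi et al. (2017) and Guhaniyogi (2017) study multiway shrinkage priors, and Casarin et al. (2025) first compress the covariate. As far as we know, the published guarantees for priors of this family all need fewer fitted margin entries than observations.

Two other lines of work point in opposite directions. The sparsity-constrained estimator of Sun and Li (2017) tolerates exponentially long sides, under identifiability and initialization conditions. In contrast, Bhattacharya et al. (2016) show that Laplace priors with a common random scale put very little mass near sparse vectors and are suboptimal for normal means. Each margin in the GS model has a prior of this type.

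This article finds the exact threshold for the GS posterior, with the prior unchanged. For sides of order $p$ and margins with $s$ nonzero entries, the quantity to be compared with $T$ is

$$h=s^{D/(2D-1)}\,p^{(D-1)/(2D-1)}. \tag{1.1}$$

The condition $h=o(T)$ is necessary and sufficient for consistency on all subarrays of side $s$. We also obtain the exact condition for consistency on the whole tensor, with no sparsity assumption. Finally, GS assert that few cells of a posterior draw exceed a certain very small threshold. We show that this assertion fails as stated, and we prove a corrected version throughout the range $h=o(T)$.

The standard argument of Ghosal et al. (2000) bounds the marginal likelihood by the prior mass of a Kullback–Leibler ball, and it cannot reach (1.1). We use instead a mixture of tensors that may each be far from the truth, but whose errors are nearly orthogonal to one another. Two borrowed ideas enter here. One is a conditioned second moment calculation, of the kind used for spiked tensors by Perry et al. (2020). The other is Talagrand's method for the lower tail of a partition function (Talagrand, 2003; Carmona and Hu, 2002).

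Section 2 recalls the model and the prior. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Framework & Model

### 2.1. Basic notation

Fix $D\ge2$ and $R\ge1$. Tensors have size $p_1\times\cdots\times p_D$ and cells $v=(v_1,\dots,v_D)$. Put $p=\max_jp_j$ and $P=\prod_jp_j$. The outer product $\gamma_1\circ\cdots\circ\gamma_D$ has entries $\prod_j\gamma_{j,v_j}$. Inner products and $L_q$ norms of tensors are those of their vectorizations, and $\|\cdot\|_0$ counts nonzero entries.

### 2.2. Model framework

The data follow

$$Y_t=\Gamma_1x_{1,t}+\cdots+\Gamma_mx_{m,t}+E_t,\qquad t=1,\dots,T. \tag{2.1}$$

The error series $E_v=(E_{1,v},\dots,E_{T,v})'$ are independent across cells, with law $N(0,\Sigma)$. As in the theory of GS, $\Sigma$ is known. Their AR(1) covariance is a special case.

Write $\Gamma=(\Gamma_1,\dots,\Gamma_m)$, and let $\Gamma_v\in\mathbb R^m$ collect the coefficients at cell $v$. With $X$ the $T\times m$ design matrix, we assume throughout that

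$$T\lambda_0^2I_m\preceq G:=X'\Sigma^{-1}X\preceq T\lambda_1^2I_m \tag{2.2}$$

for constants $\lambda_0,\lambda_1>0$. This is condition (e) of GS.

### 2.3. The multiway stick breaking prior

Independently for each $k$, let $\Gamma_k=\sum_{r=1}^R\gamma^{(r)}_{1,k}\circ\cdots\circ\gamma^{(r)}_{D,k}$, where

$$\gamma^{(r)}_{j,k,i}\sim N(0,\phi_{r,k}\tau_kw_{jr,k,i}),\quad w_{jr,k,i}\sim Exp(\lambda_{jr,k}^2/2),\quad\lambda_{jr,k}\sim Ga(a_\lambda,b_\lambda),\quad\tau_k\sim IG(a_\tau,b_\tau).$$

The weights $\phi_{1,k},\dots,\phi_{R,k}$ sum to one. They come from stick breaking with $Beta(1,\alpha_k)$ fractions, where $\alpha_k$ is uniform on a finite grid of positive numbers. All hyperparameters are fixed.

Define the *scales* $\rho_{jr,k}=(\phi_{r,k}\tau_k)^{1/2}/\lambda_{jr,k}$. Given the scales, all margin entries are independent, and those of $\gamma_{j,k}^{(r)}$ have the Laplace density $(2\rho_{jr,k})^{-1}\exp(-|x|/\rho_{jr,k})$. We write $\pi$ for the prior and $\Pi_T$ for the posterior.

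## 3. Posterior consistency in tensor response regression

### 3.1. Notations

For $1\le s\le p$ and $B>0$, let $\Theta(s,B)$ consist of all $\Gamma^{(0)}$ that can be written as

$$\Gamma_k^{(0)}=\sum_{r=1}^R\gamma_{1,k}^{0(r)}\circ\cdots\circ\gamma_{D,k}^{0(r)},\qquad\|\gamma_{j,k}^{0(r)}\|_0\le s,\qquad\prod_{j=1}^D\|\gamma_{j,k}^{0(r)}\|_2\le B.$$

Components may vanish or be collinear, and $s=p$ imposes no sparsity. Put $s_0=\|\Gamma^{(0)}\|_0$. The quantity $h$ in (1.1) satisfies

$$s\le(s^2p)^{1/3}\le h\le p,\qquad s\log(ep/s)\le3h. \tag{3.1}$$

A *window* of side $\ell$ is a product $W=W_1\times\cdots\times W_D$ of arbitrary index sets with $|W_j|\le\ell$. Define

$$\|\Gamma\|_{[\ell]}^2=\sum_{k=1}^m\max_W\sum_{v\in W}\Gamma_{k,v}^2,$$

where the maximum is over windows of side $\ell$. Thus $\|\Gamma\|_\infty\le\|\Gamma\|_{[1]}\le\cdots\le\|\Gamma\|_{[p]}=\|\Gamma\|_2$.

The quantities $p_j,m,s,B$ and $\Gamma^{(0)}$ may depend on $T$. Expectation under the coefficient $\Gamma$ is $\mathbb E_\Gamma$. Positive constants $c,C$ may change from line to line. They depend only on $D,R,\lambda_0,\lambda_1$, the hyperparameters, and anything a statement declares fixed. Almost sure limits are derived from summability of expected posterior masses, so they hold however the experiments for different $T$ are coupled.

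For comparison, Theorem 3.1 of GS assumes (2.2) and

- (a) true ranks below $R$, with bounded margins;
- (b) $s_0\log(mP)=o(T)$;
- (c) $\tilde s\log(mP)=O(T)$, for a chosen sequence $\tilde s$;
- (d) $m\sum_jp_j\log p_j=o(T)$.

It asserts that the posterior masses of $\{\|\Gamma-\Gamma^{(0)}\|_2>\epsilon\}$ and of

$$\mathcal B_T=\{\text{at least }\tilde s\text{ entries of }\Gamma\text{ exceed }\epsilon/(2mP)\text{ in absolute value}\}$$

tend to zero. References to GS follow the preprint version, and none of its results is used below.

### 3.2. Main results

**Theorem 3.1.** *Let $TB^2\ge h$ and*

$$F=\min\left\{h^{3/5}(TB^2)^{2/5},\ p\log(e+TB^2/p)\right\}+B^{-2/D}.$$

*For all $\Gamma^{(0)}\in\Theta(s,B)$, $1\le\ell\le p$ and $x\ge0$,*

$$\mathbb E_{\Gamma^{(0)}}\Pi_T\left(\|\Gamma-\Gamma^{(0)}\|_{[\ell]}^2>C\,\frac{mF+m\ell\log(ep/\ell)+x}{T}\right)\le2e^{-x}. \tag{3.2}$$

For fixed $m$ and $B$, the rate in $\|\cdot\|_{[s]}$ is therefore at most $(h/T)^{3/10}$. The next theorem shows that the resulting range of dimensions cannot be enlarged.

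**Theorem 3.2.** *Fix $m$ and $c_*>0$, and let $\min_jp_j\ge c_*p$. Suppose that $T^{D/(2D+2)}B\to\infty$, as is the case for constant $B$.*

*(i) If $h=o(TB^2)$, then for every sequence $\Gamma^{(0)}\in\Theta(s,B)$ and every $\epsilon>0$,*

$$\Pi_T\big(\|\Gamma-\Gamma^{(0)}\|_{[s]}>\epsilon B\big)\to0\quad a.s.$$

*(ii) Otherwise, there are $\delta\in(0,1]$ and rank one coefficients $\Gamma^{(0)}\in\Theta(s,B)$ with $\|\Gamma^{(0)}\|_{[s]}=\delta B$ such that, along a subsequence,*

$$\Pi_T\big(\|\Gamma-\Gamma^{(0)}\|_{[s]}>\delta B/2\big)\to1\quad a.s.$$

**Remark 1.** For fixed $s$ and $B$, the exact condition is $p=o(T^{2+1/(D-1)})$, whereas (d) requires $p\log p=o(T)$. Lemma A.6 shows that the $L_2$ ball of radius $1/2$ about some member of $\Theta(s,1)$ has prior mass at most $Ce^{-c\sqrt{sp}}$. Hence the Kullback–Leibler prior mass condition fails unless $sp=o(T^2)$, and part (i) holds well beyond that point.

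**Remark 2.** Letting $B$ shrink identifies the weakest effect that the posterior recovers. When $T=o(h^{D+1})$, it has order $(h/T)^{1/2}$. For one activated cell this is $p^{1/6}/\sqrt T$ in a matrix and $p^{1/5}/\sqrt T$ in a volume. Cell by cell testing needs only order $\sqrt{\log p/T}$, so the limitation in part (ii) is due to the prior.

On the whole tensor, the threshold is the same with or without sparsity.

**Theorem 3.3.** *(i) Let $B\ge1$ and $mp\log(e+mB^2)=o(T)$. Then $\epsilon_T^2=mp\log(e+TB^2/p)/T$ tends to zero, and for every sequence $\Gamma^{(0)}\in\Theta(p,B)$,*

$$\Pi_T(\|\Gamma-\Gamma^{(0)}\|_2>C\epsilon_T)\to0\quad a.s.$$

*(ii) Fix $m$ and $c_*>0$, and let $\min_jp_j\ge c_*p$. If $p\ne o(T)$ and $\Gamma^{(0)}=0$, there is $\epsilon>0$ such that $\Pi_T(\|\Gamma\|_2>\epsilon)\to1$ a.s. along a subsequence.*

**Remark 3.** Part (i) gives a rate of the type found by Suzuki (2015). It dispenses with (b), (c) and the strict rank inequality in (a). For fixed $m$ and $B$ it removes the logarithm from (d), and by part (ii) nothing more can be removed. Its hypothesis follows from (d) whenever $p\ge2$ and $mB^2$ is bounded by a power of $p$. We make no claim when (d) holds but this hypothesis fails. The proof in GS does not settle that case, since its last step replaces an $L_2$ ball by the larger $L_\infty$ ball of the same radius.

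### 3.3. Identification of activated cells

When $h=o(T)$ but $p\ne o(T)$, the error of a posterior draw is spread thinly over many cells. Thresholding removes it.

**Corollary 3.4.** *Fix $m$ and $B$, let $\Gamma^{(0)}\in\Theta(s,B)$, and suppose $h=o(T)$, so that $F=o(T)$. There is a constant $M$ such that, with $a_T=M\sqrt{\log(ep)/T}$, the posterior probability that all of the following hold tends to one a.s.*

*(i) At most $F/\log(ep)$ entries with $\Gamma^{(0)}_{k,v}=0$ have $|\Gamma_{k,v}|>a_T$.*

*(ii) The thresholded draw $\tilde\Gamma_{k,v}=\Gamma_{k,v}1\{|\Gamma_{k,v}|>a_T\}$ satisfies*

$$\|\tilde\Gamma-\Gamma^{(0)}\|_2^2\le C\{F+s_0\log(ep)\}/T.$$

*(iii) $\|\Gamma-\Gamma^{(0)}\|_\infty\le M\sqrt{F/T}$. In particular, if all nonzero true entries exceed twice this bound in absolute value, thresholding at the bound recovers the activated cells exactly.*

Under (b), therefore, only $o(T/\log(ep))$ entries exceed $a_T$, and the thresholded draw is $L_2$-consistent. Here $h=o(T)$ has replaced (d). Some change to the threshold in $\mathcal B_T$ is unavoidable, even under (a)–(e).

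**Proposition 3.5.** *Let $m=1$, $R\ge2$ and $p_1=\cdots=p_D=\lfloor T^{3/4}\rfloor$. Let $\Gamma^{(0)}$ equal one at cell $(1,\dots,1)$ and zero elsewhere. Then (a), (b) and (d) hold, but $\Pi_T(\mathcal B_T)\to1$ a.s. for every $\epsilon>0$ and every $\tilde s$ satisfying (c).*

The last result identifies the feature of the prior that causes the threshold (1.1). Its proof is a routine prior mass calculation.

**Proposition 3.6.** *Theorems 3.1 and 3.2 remain true if $\tau_k\sim Ga(a_\tau,b_\tau)$. Suppose that, in addition, each margin entry has its own independent rate $\lambda_{jr,k,i}\sim Ga(a_\lambda,b_\lambda)$. Then for fixed $B$, (3.2) holds with $F=s\log(eTp)$ and no restriction on $h$.*

## 4. Conclusion

The multiway stick breaking posterior can locate activation in images whose sides are much longer than the sample size. Its effective dimension is the weighted geometric mean (1.1) of the margin sparsity and the side length. The dependence on the side length is polynomial because all entries of a margin share one rate parameter.

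The thresholds are sharp, but we do not claim that the rate in Theorem 3.1 is optimal below them. Other open questions concern an unknown error covariance, a growing rank, and the exact threshold for very unequal sides or many predictors.

## Appendix

We use Gaussian concentration in the following form (Boucheron et al., 2013, Theorems 5.5 and 5.6). If $g$ is an $L$-Lipschitz function of a standard normal vector, then $\mathbb Ee^{\theta(g-\mathbb Eg)}\le e^{\theta^2L^2/2}$ for all real $\theta$. Consequently each tail of $g-\mathbb Eg$ beyond $y$ has probability at most $e^{-y^2/(2L^2)}$.

Put $\Delta=\Gamma-\Gamma^{(0)}$. The likelihood ratio is

$$\mathcal L(\Gamma)=\exp\sum_v\left(\Delta_v'\xi_v-\tfrac12\Delta_v'G\Delta_v\right),$$

where the $\xi_v=X'\Sigma^{-1}E_v$ are independent $N(0,G)$ under $\Gamma^{(0)}$. Let $\mathcal D_T=\int\mathcal L\,d\pi$. We first construct tests, then bound $\mathcal D_T$ from below, and then show that the prior spreads a tensor over many cells.

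### Tests

The following test uses the sparse spectral norm that also appears in Sun and Li (2017).

**Lemma A.1.** *Let each $\Gamma_k^{(0)}$ have rank at most $R$. For $1\le\ell\le p$ and $y\ge0$, there is a test $\Phi\in\{0,1\}$ with $\mathbb E_{\Gamma^{(0)}}\Phi\le e^{-y}$. It satisfies $\mathbb E_\Gamma(1-\Phi)\le e^{-y}$ whenever each $\Gamma_k$ has rank at most $R$ and*

$$T\|\Delta\|_{[\ell]}^2>C\{m\ell\log(ep/\ell)+y\}.$$

*Proof.* Let $\mathcal U$ be the set of outer products of $D$ unit vectors, each with at most $\ell$ nonzero entries. Define a norm $N$ by

$$N(A)^2=\sum_k\max_{U\in\mathcal U}\langle A_k,U\rangle^2.$$

The restriction of $\Delta_k$ to a window $W$ of side $\ell$ lies in a tensor product of subspaces of $\mathbb R^{W_j}$, each of dimension at most $2R$. This product has an orthonormal basis consisting of at most $(2R)^D$ members of $\mathcal U$. Hence $\|\Delta\|_{[\ell]}^2\le(2R)^DN(\Delta)^2$.

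Let $\hat\Gamma$ be the cell by cell generalized least squares estimator. Under any $\Gamma$, the error $Z=\hat\Gamma-\Gamma$ has independent cells $Z_v\sim N(0,G^{-1})$.

For each support of size $\min(\ell,p_j)$ in mode $j$, take a $1/(2D)$-net of the unit sphere with at most $(1+4D)^\ell$ points. By multilinearity, the maximum of $|\langle Z_k,U\rangle|$ over $\mathcal U$ is at most twice its maximum over outer products of net points. There are at most $\{(1+4D)ep/\ell\}^{D\ell}$ such products. Each gives a centered normal variable of variance at most $1/(T\lambda_0^2)$. Therefore

$$\mathbb EN(Z)^2\le Cm\ell\log(ep/\ell)/T.$$

Since $N\le\|\cdot\|_2$, Gaussian concentration gives $\Pr(N(Z)>r)\le e^{-y}$ for $r^2=C\{m\ell\log(ep/\ell)+y\}/T$. Take $\Phi=1\{N(\hat\Gamma-\Gamma^{(0)})>r\}$. If $N(\Delta)>2r$, then $\Phi=0$ forces $N(\hat\Gamma-\Gamma)>r$. This proves both bounds. □

**Lemma A.2.** *Suppose $\mathbb E_{\Gamma^{(0)}}\mathcal D_T^{-1}\le e^K$. For every event $A$ concerning the parameters and hyperparameters, and every test $\Phi$,*

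$$\mathbb E_{\Gamma^{(0)}}\Pi_T(A)\le\mathbb E_{\Gamma^{(0)}}\Phi+\left\{e^K\int_A\mathbb E_\Gamma(1-\Phi)\,d\pi\right\}^{1/2}.$$

*In particular, $\mathbb E_{\Gamma^{(0)}}\Pi_T(A)\le\{e^K\pi(A)\}^{1/2}$.*

*Proof.* The number $(1-\Phi)\Pi_T(A)$ lies in $[0,1]$. It is thus at most its square root, which is $\mathcal D_T^{-1/2}\{(1-\Phi)\int_A\mathcal L\,d\pi\}^{1/2}$. Apply the Cauchy–Schwarz inequality and Fubini's theorem. □

### The marginal likelihood

The next lemma is Talagrand's argument, included for completeness. Cosco et al. (2026, Proposition 2.4) derive a sharper inequality for polymers from a convexity theorem of Chen.

**Lemma A.3.** *Let $\nu$ be a probability measure on $\mathbb R^d$ with bounded support, and let $Z\sim N(0,I_d)$. Put*

$$\mathcal D(z)=\int e^{\langle z,\theta\rangle-\|\theta\|_2^2/2}\,d\nu(\theta),\qquad e^V=\iint e^{2\langle\theta,\theta'\rangle}\,d\nu(\theta)\,d\nu(\theta').$$

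*Then $\mathbb E\,\mathcal D(Z)^{-1}\le512e^{2V}$.*

*Proof.* We have $\mathbb E\mathcal D=1$ and $\mathbb E\mathcal D^2=\iint e^{\langle\theta,\theta'\rangle}d\nu\,d\nu\le e^{V/2}$. The Paley–Zygmund inequality gives $\Pr(\mathcal D\ge1/2)\ge e^{-V/2}/4$.

Let $\nu_z$ be the probability measure proportional to $e^{\langle z,\theta\rangle-\|\theta\|_2^2/2}d\nu$. Set $Q(z)=\mathcal D(z)^2\iint e^{\langle\theta,\theta'\rangle}d\nu_z\,d\nu_z$, so that $\mathbb EQ=e^V$. By Markov's inequality, the closed set

$$A=\{\mathcal D\ge1/2,\ Q\le8e^{3V/2}\}$$

has probability at least $e^{-V/2}/8$. On $A$, Jensen's inequality gives

$$\|\nabla\log\mathcal D\|_2^2=\iint\langle\theta,\theta'\rangle\,d\nu_z\,d\nu_z\le\log(Q/\mathcal D^2)\le L^2:=\log(32e^{3V/2}).$$

Let $g(z)$ be the distance from $z$ to $A$. Since $\log\mathcal D$ is convex, its tangent plane at a nearest point of $A$ yields $\mathcal D(z)^{-1}\le2e^{Lg(z)}$.

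The function $g$ is 1-Lipschitz and vanishes on $A$, so $\Pr(A)\le e^{-(\mathbb Eg)^2/2}$. It follows that

$$\mathbb Ee^{Lg}\le e^{L\mathbb Eg+L^2/2}\le e^{L^2+(\mathbb Eg)^2/2}\le32e^{3V/2}\cdot8e^{V/2}.\qquad\square$$

We omit the index $k$ when only one predictor is involved.

**Lemma A.4.** *For $\rho>0$, put $\psi(\rho)=\rho^{-2/3}+\log(e+\rho)$. Then*

$$\pi(\rho\le\rho_{jr}\le2\rho\text{ for all }j,r)\ge e^{-C\psi(\rho)}.$$

*This also holds if $\tau\sim Ga(a_\tau,b_\tau)$.*

*Proof.* Let $\tau_*=\min(1,\rho^{2/3})$ and $y=\sqrt{\tau_*}/\rho$, so that $(e+\rho)^{-1}\le y\le\rho^{-2/3}$. The event $\min_r\phi_r\ge1/(2R)$ has a fixed positive probability. Under either law of $\tau$, the event $\tau\in[\tau_*,2\tau_*]$ has probability at least $ce^{-C/\tau_*}$.

On these two events, $y_r=(\phi_r\tau)^{1/2}/\rho$ lies between $y/\sqrt{2R}$ and $\sqrt2y$. The requirement on $\rho_{jr}$ is that $\lambda_{jr}\in[y_r/2,y_r]$. These $DR$ events are conditionally independent, and each has probability at least $cy^{a_\lambda}e^{-Cy}$. Multiplying the bounds proves the lemma. □

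**Theorem A.5.** *(i) Under the assumptions of Theorem 3.1, $\mathbb E_{\Gamma^{(0)}}\mathcal D_T^{-1}\le e^{CmF}$.*

*(ii) If $\Gamma^{(0)}=0$, then $\mathbb E_0\mathcal D_T^{-1}\le e^{CmF_0}$ for all dimensions, where $F_0=(Tp^{D-1})^{1/(3D)}$.*

*Proof.* **Step 1: reduction to one predictor.** Put $n=T\lambda_1^2$. Add to each $\xi_v$ an independent $N(0,nI_m-G)$ vector, and call the sum $\sqrt nZ_v$. The tensors $Z_1,\dots,Z_m$ are then independent and standard normal. Define

$$\mathcal D^{(k)}=\int\exp\left(\sqrt n\langle Z_k,\Delta_k\rangle-n\|\Delta_k\|_2^2/2\right)d\pi.$$

The prior is a product over $k$, so integrating out the added noise gives $\mathcal D_T=\mathbb E(\prod_k\mathcal D^{(k)}\mid\xi)$. By Jensen's inequality, $\mathbb E\mathcal D_T^{-1}\le\prod_k\mathbb E(\mathcal D^{(k)})^{-1}$.

Fix $k$ and omit it from the tensors. Suppose that $\nu$ is a law on the margins with bounded support, and that $\pi\ge e^{-K}\nu$. Lemma A.3 gives

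$$\mathbb E(\mathcal D^{(k)})^{-1}\le512e^{K+2V},\qquad e^V=\mathbb E_{\nu\otimes\nu}\,e^{2n\langle\Delta,\Delta'\rangle}, \tag{A.1}$$

where the prime now marks an independent second draw. It remains to choose $\nu$.

For part (i), put $\mu=TB^2$ and $\beta=B^{1/D}$. Rescale the true margins within each component so that all have $L_2$ norm at most $\beta$. Note that $\beta\le\max(1,B^2)\le\mu$.

**Step 2: a mixture for sparse margins.** Let $f=h^{3/5}\mu^{2/5}$. From $\mu\ge h$, $D\ge2$ and (3.1),

$$s\le f,\qquad\frac{\mu s^2}{f^2}\le f,\qquad\frac{\mu^2s^2p}{f^4}\le f,\qquad\frac{\mu s^Dp^{D-1}}{f^{2D}}=\left(\frac\mu h\right)^{1-4D/5}\le1. \tag{A.2}$$

Set $\eta=\eta_0\sqrt s/f$ and $\rho=\beta\eta$, where the constant $\eta_0\in(0,1]$ is chosen in Step 3. Let $S_j$ be the union of the supports of the true margins in mode $j$, so that $|S_j|\le Rs$.

To draw from $\nu$, first draw the scales from their prior conditioned to lie in $[\rho,2\rho]$. Then draw independent vectors $b_j^{(r)}$ with independent Laplace entries of scale $\rho_{jr}$, each vector conditioned on

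$$\sum_{i\in S_j}(b_{j,i}^{(r)})^2\le32Rs\rho^2,\qquad\sum_{i\notin S_j}(b_{j,i}^{(r)})^4\le1600p\rho^4. \tag{A.3}$$

Finally set $\gamma_j^{(r)}=\gamma_j^{0(r)}+b_j^{(r)}$.

Before conditioning, an entry has second moment at most $8\rho^2$ and fourth moment at most $384\rho^4$. Hence (A.3) has probability at least $1/2$. Shifting a margin by $\gamma_j^{0(r)}$ changes its log density by at most $\|\gamma_j^{0(r)}\|_1/\rho\le f/\eta_0$. Also,

$$\psi(\rho)\le(f/\eta_0)^{2/3}\beta^{-2/3}+\log(e+\mu)\le C(f/\eta_0+\beta^{-2}).$$

Lemma A.4 therefore gives $\pi\ge e^{-K}\nu$ with $K\le C(f/\eta_0+B^{-2/D})$.

**Step 3: the overlap of two draws.** The constants in this step do not depend on $\eta_0$. Let $S=S_1\times\cdots\times S_D$. On $S_j$, each perturbation has norm at most $C\beta\sqrt s\eta$, and $\sqrt s\eta\le1$. Expanding the outer products shows that the restriction of $\Delta$ to $S$ has norm at most $CB\sqrt s\eta$.

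Outside $S$ the true tensor vanishes. Define

$$q_j^{rr'}=\beta^{-2}\sum_{i\in S_j}\gamma_{j,i}^{(r)}\gamma_{j,i}'^{(r')},\qquad z_j^{rr'}=\beta^{-2}\sum_{i\notin S_j}b_{j,i}^{(r)}b_{j,i}'^{(r')}.$$

The cells outside $S$ contribute exactly

$$B^2\sum_{r,r'}\left\{\prod_j(q_j^{rr'}+z_j^{rr'})-\prod_jq_j^{rr'}\right\}$$

to $\langle\Delta,\Delta'\rangle$. Since $|q_j^{rr'}|\le C$, the expression in braces is at most $C\sum_j(|z_j^{rr'}|+|z_j^{rr'}|^D)$. The Cauchy–Schwarz inequality and (A.3) give $|z_j^{rr'}|\le40p\eta^2$. Consequently

$$2n\langle\Delta,\Delta'\rangle\le C\mu s\eta^2+C\mu\sum_{j,r,r'}\left\{|z_j^{rr'}|+(p\eta^2)^{D-2}(z_j^{rr'})^2\right\}. \tag{A.4}$$

Condition (A.3) involves only absolute values. Given these, the signs of the perturbations are still independent and uniform. Each $z=z_j^{rr'}$ is thus conditionally a Rademacher sum. By the Cauchy–Schwarz inequality and (A.3), its squared coefficients add up to at most $\omega=1600p\eta^4$. Hence $\mathbb Ee^{\theta z}\le e^{\theta^2\omega/2}$ for all real $\theta$, and

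$$\mathbb Ee^{\theta|z|}\le2e^{\theta^2\omega/2},\qquad\mathbb Ee^{\theta z^2}\le(1-2\theta\omega)^{-1/2}\le\sqrt2\quad\text{if }0\le\theta\omega\le1/4. \tag{A.5}$$

The condition on $\theta\omega$ is needed only for the second bound. That bound follows by writing $e^{\theta z^2}=\mathbb E_ge^{\sqrt{2\theta}\,gz}$ with $g$ standard normal.

Apply Hölder's inequality to the $2DR^2$ random terms in (A.4), which multiplies their coefficients by a constant. For the quadratic terms, (A.2) gives

$$\theta\omega\le C\mu p^{D-1}\eta^{2D}\le C\eta_0^{2D}.$$

Fix $\eta_0$ so that this is at most $1/4$. Then (A.5) and (A.2) yield

$$V\le C(1+\mu s\eta^2+\mu^2p\eta^4)\le Cf.$$

By (A.1), $\log\mathbb E(\mathcal D^{(k)})^{-1}\le C(f+B^{-2/D})$.

**Step 4: the bound without sparsity.** If $\mu<p$, then $f\le\mu<p$, and the minimum defining $F$ equals $f$. So assume $\mu\ge p$, and now take $\rho=\beta/\sqrt p$ and $\eta=\sqrt{p/\mu}$.

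Let $\nu$ be the prior conditioned on all scales lying in $[\rho,2\rho]$ and all margin entries lying within $\eta\rho$ of their true values. Given such scales, one margin meets this requirement with probability at least

$$\{\eta/(2e)\}^{p_j}\exp(-\|\gamma_j^{0(r)}\|_1/\rho)\ge\{\eta/(2e^2)\}^p.$$

Moreover, $\psi(\rho)\le\sqrt p+\beta^{-2}+\log(e+\mu)$, and

$$\log(e+\mu)\le p\log(e+\mu/p). \tag{A.6}$$

Thus $K\le C\{p\log(e+\mu/p)+B^{-2/D}\}$. Under $\nu$, every margin is within $\eta\beta$ of the true one in $L_2$. Hence $\|\Delta\|_2\le C\eta B$ and $V\le Cp$. Together with (A.1) and Step 3, this proves (i).

**Step 5: the zero tensor.** Use the construction of Step 2 with zero true margins, $S_j=\emptyset$ and $\rho=\eta_0(Tp^{D-1})^{-1/(2D)}$. Put $z_j^{rr'}=\langle b_j^{(r)},b_j'^{(r')}\rangle$. As before, $|z_j^{rr'}|\le40p\rho^2$, and (A.5) holds with $\omega=1600p\rho^4$. Now

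$$2n\langle\Delta,\Delta'\rangle=2n\sum_{r,r'}\prod_jz_j^{rr'}\le CT(p\rho^2)^{D-2}\sum_{j,r,r'}(z_j^{rr'})^2.$$

Since $Tp^{D-1}\rho^{2D}=\eta_0^{2D}$, Hölder's inequality and (A.5) give $V\le C$ for a small fixed $\eta_0$. Also $K\le C\psi(\rho)\le CF_0$. This proves (ii). □

### The prior spreads a tensor over many cells

Let $\Lambda=\max_r\prod_j\rho_{jr}$, computed from the scales of $\Gamma_1$. Put $s'=\min(s,p_1,\dots,p_D)$. Let $u_j$ be the unit vector whose first $s'$ entries equal $1/\sqrt{s'}$, and let $U=u_1\circ\cdots\circ u_D$.

**Lemma A.6.** *Fix $c_*>0$ and let $\min_jp_j\ge c_*p$.*

*(i) Outside an event of prior probability at most $De^{-c_*p/8}$, at least $2^{-D-1}P$ cells satisfy $|\Gamma_{1,v}|\ge8^{-D}\Lambda$. In that case $\|\Gamma_1\|_2\ge cp^{D/2}\Lambda$.*

*(ii) There is a constant $C_1$ such that, for $0<y\le p$,*

$$\pi\left(|\langle\Gamma_1,U\rangle|>C_1\left(\frac y{\sqrt{sp}}\right)^D\|\Gamma_1\|_2\right)\le Ce^{-c\min(y,\,y^2/s)}.$$

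*In particular, $\pi(\|\Gamma_1-U\|_2\le1/2)\le Ce^{-c\sqrt{sp}}$.*

The last assertion is a tensor counterpart of Corollary 3.5 in Bhattacharya et al. (2016).

*Proof.* (i) Condition on the scales, and choose $r$ attaining $\Lambda$. A Laplace variable of scale $\rho$ falls in a given interval of length $\rho/4$ with probability at most $1/8$. For $j\ge2$, let $I_j=\{i:|\gamma_{j,i}^{(r)}|\ge\rho_{jr}/8\}$. By Hoeffding's inequality, $|I_j|\ge p_j/2$ except with probability $e^{-p_j/8}$.

Condition further on every margin except $\gamma_1^{(r)}$. For $v\in\{i\}\times I_2\times\cdots\times I_D$, the entry $\Gamma_{1,v}$ is an affine function of $\gamma_{1,i}^{(r)}$. Its slope has absolute value at least $8^{1-D}\Lambda/\rho_{1r}$. Hence $|\Gamma_{1,v}|<8^{-D}\Lambda$ has probability at most $1/8$.

Call $i$ bad if this inequality holds for more than half of these cells. By Markov's inequality, $i$ is bad with probability at most $1/4$. These events are conditionally independent over $i$. So at least $p_1/2$ indices are not bad, except with probability $e^{-p_1/8}$. Counting the cells proves (i).

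(ii) A standard Laplace variable $\zeta$ satisfies $\mathbb Ee^{\theta\zeta}=(1-\theta^2)^{-1}\le e^{2\theta^2}$ for $|\theta|\le1/2$. Chernoff's bound with $\theta=\min\{1/2,y/(4s')\}$ gives

$$\pi\left(|\langle\gamma_j^{(r)},u_j\rangle|>\rho_{jr}\,y/\sqrt{s'}\right)\le2e^{-\min(y,\,y^2/s)/8}.$$

Outside the union of these $DR$ events, $|\langle\Gamma_1,U\rangle|\le R\Lambda(y/\sqrt{s'})^D$. Combine this with (i), using $s'\ge c_*s$ and $y\le p$.

Finally, $\|\Gamma_1-U\|_2\le1/2$ implies $\langle\Gamma_1,U\rangle\ge1/2\ge\|\Gamma_1\|_2/3$. Taking $y$ to be a small multiple of $\sqrt{sp}$ gives the last assertion. □

### Proof of Theorem 3.1

By Theorem A.5(i), Lemma A.2 applies with $K=CmF$. Use the test of Lemma A.1 with $y=K+2x$. The expected posterior mass in (3.2) is then at most $e^{-y}+e^{(K-y)/2}\le2e^{-x}$. □

### Proof of Theorem 3.2

With $\mu=TB^2$, the assumption on $B$ says that $T=o(\mu^{D+1})$. In particular, $\sum_Te^{-c\mu}<\infty$ for every $c>0$.

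(i) We have $F/\mu\le(h/\mu)^{3/5}+(T/\mu^{D+1})^{1/D}\to0$. By (3.1), also $s\log(ep/s)=o(\mu)$. Apply (3.2) with $\ell=s$ and $x=\epsilon^2\mu/(2C)$.

(ii) Work along a subsequence on which $h\ge c'\mu$ for some $c'>0$. Take $\Gamma^{(0)}=(\delta BU,0,\dots,0)$, with $\delta$ to be chosen. The event $\|\Gamma-\Gamma^{(0)}\|_{[s]}\le\delta B/2$ is contained in

$$A=\{|\langle\Gamma_1,U\rangle|>\delta B/4\}.$$

We first bound $\Pi_T(A)$ when the data come from the zero tensor, and then change the measure.

Whenever $F_0\le p$, Theorem A.5(ii) and Lemmas A.1 and A.2, with $\ell=p$, give

$$\mathbb E_0\Pi_T\left(\|\Gamma\|_2>C_2\sqrt{p/T}\right)\le2e^{-p}. \tag{A.7}$$

Put $C_3=16C_1^2C_2^2$, and define $\vartheta>0$ and $J$ by

$$\delta^2\mu=C_3\vartheta^{2D}h,\qquad J=\vartheta^2h=(\delta^2\mu/C_3)^{1/D}h^{1-1/D}.$$

Since $\vartheta^{2D}\le\delta^2/(C_3c')$, a small $\delta$ makes $\vartheta$ uniformly small. In particular we may assume $\vartheta\le1$, so that $J\le p$. For fixed $\delta$, $J$ is at least a positive multiple of $\mu$. Using $p^{D-1}\le h^{2D-1}$,

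$$(F_0/J)^{3D}=O\left(\frac T{\mu^3h^{D-2}}\right)=O\left(\frac T{\mu^{D+1}}\right)\to0.$$

Thus $F_0=o(J)$, and (A.7) applies for large $T$.

Take $y=\vartheta h$ in Lemma A.6(ii). Then $\min(y,y^2/s)\ge J$. By (1.1), $(h/\sqrt{sp})^D=\sqrt{h/p}$, so

$$C_1\left(\frac y{\sqrt{sp}}\right)^DC_2\sqrt{p/T}=C_1C_2\vartheta^D\sqrt{h/T}=\delta B/4.$$

It follows that $A\cap\{\|\Gamma\|_2\le C_2\sqrt{p/T}\}$ has prior mass at most $Ce^{-cJ}$. Lemma A.2, Theorem A.5(ii) and (A.7) now give

$$\mathbb E_0\Pi_T(A)\le Ce^{-c_1J}$$

for large $T$, where $c_1>0$ does not depend on $\delta$.

The likelihood ratio of $\Gamma^{(0)}$ to $0$ has second moment at most $e^{\lambda_1^2\delta^2\mu}$ under $0$. By the Cauchy–Schwarz inequality and $\Pi_T(A)^2\le\Pi_T(A)$,

$$\mathbb E_{\Gamma^{(0)}}\Pi_T(A)\le C\exp\left\{\tfrac12\left(\lambda_1^2C_3\vartheta^{2D-2}-c_1\right)J\right\}.$$

Since $D\ge2$, a sufficiently small fixed $\delta$ makes this at most $Ce^{-c_1J/4}$. These bounds are summable along the subsequence. □

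### Proof of Theorem 3.3

(i) The inequality

$$\log(e+TB^2/p)\le\log(e+mB^2)+\log\{e+T/(mp)\}$$

shows that $\epsilon_T\to0$. For large $T$ we have $TB^2\ge p$. Apply (3.2) with $s=\ell=p$ and $x=2p\log(e+TB^2/p)$. By (A.6), $e^{-x}\le T^{-2}$.

(ii) Work along a subsequence on which $p\ge c'T$. Then $T^{1/(3D)}\le F_0=o(p)$. Let $y=LF_0$ for a constant $L\ge1$.

The variables $1/\tau$ and $\lambda_{jr}$ have gamma laws. All of them are therefore at most $y$, except with prior probability $Ce^{-cy}$. Since some $\phi_r$ is at least $1/R$, we then have $\Lambda\ge(Ry^3)^{-D/2}$. By Lemma A.6(i), outside an event of prior probability $Ce^{-cy}+Ce^{-cp}$,

$$\|\Gamma\|_2^2\ge cp^Dy^{-3D}=cL^{-3D}p/T\ge cc'L^{-3D}.$$

For large fixed $L$, Lemma A.2 and Theorem A.5(ii) bound the expected posterior mass of the exceptional event by $Ce^{-F_0}$ for large $T$. This is summable. □

### Proof of Corollary 3.4

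Take $\ell=\min\{p,\lceil F/\log(ep)\rceil\}$ and $x=2F$ in (3.2). Since $\log(ep)\le3h\le3F$, we have $\ell\log(ep/\ell)\le4F$. By (A.6), $\sum_Te^{-2F}<\infty$. So there is a constant $M$ such that the posterior probability of

$$\|\Delta\|_{[\ell]}^2\le M^2F/T \tag{A.8}$$

tends to one a.s. This inequality implies (iii).

Assume (A.8) and let $H=\{(k,v):|\Delta_{k,v}|>a_T\}$. Any $\ell$ cells lie in one window of side $\ell$. If $\ell<p$, then $\ell a_T^2\ge M^2F/T$, so (A.8) forces $|H|<\ell$. Whether $\ell<p$ or $\ell=p$, we obtain

$$\sum_H\Delta_{k,v}^2\le\|\Delta\|_{[\ell]}^2\le M^2F/T.$$

Hence $|H|\le F/\log(ep)$, which gives (i).

At a zero entry of $\Gamma^{(0)}$, the squared error of $\tilde\Gamma$ equals $\Delta_{k,v}^21_H$. At a nonzero entry it is at most $(|\Delta_{k,v}|+a_T)^2\le2\Delta_{k,v}^21_H+4a_T^2$. Summing gives (ii). □

### Proof of Proposition 3.5

Conditions (a), (b) and (d) are immediate. Here $s=B=1$ and $h\le\sqrt p$, so $F\le2T^{5/8}=o(p)$. Consider the following three events.

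1. The count in Lemma A.6(i) holds.
2. $|\gamma_{j,1}^{(r)}|\le LT^{5/8}\rho_{jr}$ for all $j,r$, where $L$ is a large constant.
3. The entry of $\Gamma$ at $(1,\dots,1)$ is at least $1/2$.

The complements of the first two have prior mass at most $De^{-p/8}$ and $DR\exp(-LT^{5/8})$. By Lemma A.2 and Theorem A.5(i), their posterior masses tend to zero a.s. Corollary 3.4(iii) gives the same conclusion for the complement of the third.

The second and third events imply $1/2\le R\Lambda(LT^{5/8})^D$. On all three, at least $2^{-D-1}P$ entries therefore have absolute value at least $cT^{-5D/8}$. Since $P\asymp T^{3D/4}$, this level eventually exceeds $\epsilon/(2P)$. Moreover $P\ge cT^{3/2}$, whereas (c) gives $\tilde s=O(T)$. □

### Proof of Proposition 3.6

In the proofs of Theorems 3.1 and 3.2, the law of $\tau$ enters only through Lemma A.4. This gives the first assertion.

With separate rates, the margin entries are independent given $(\phi,\tau)$. Each is $(\phi_r\tau)^{1/2}$ times a variable with the generalized double Pareto density

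$$\frac{a_\lambda}{2b_\lambda}\left(1+\frac{|z|}{b_\lambda}\right)^{-a_\lambda-1}$$

of Armagan et al. (2013). Rescale the true margins as in Theorem A.5, put $y=eTp$, and let $L$ be a large constant.

The event that $\tau\in[y^{-2L},2y^{-2L}]$ and $\min_r\phi_r\ge1/(2R)$ has probability at least $y^{-C}$. On this event, an entry whose true value is zero lies outside $[-1/y,1/y]$ with probability at most $(\sqrt2b_\lambda y^{1-L})^{a_\lambda}\le1/(2p)$. Each of the at most $DRs$ remaining entries lies within $1/y$ of its true value with probability at least $y^{-C}$.

Let $\nu$ be the prior conditioned on all entries being within $1/y$ of the truth. Then $\pi\ge y^{-Cs}\nu$, and $n\|\Delta\|_2^2\le CTp/y^2\le C$ under $\nu$. By Step 1 of the proof of Theorem A.5,

$$\mathbb E_{\Gamma^{(0)}}\mathcal D_T^{-1}\le e^{Cms\log(eTp)}.$$

The proof of Theorem 3.1 now applies unchanged. □
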